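# A Short Convergence Proof for the Primal Newton Method in Linear Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhadan's primal Newton method is considered for a linear problem with linearly independent equality constraints over a product of a nonnegative orthant and second-order cones. A short self-contained proof is given that the method converges locally, at a quadratic rate, when the primal and dual solutions are nondegenerate and strictly complementary. The proof requires no eigenvectors, no partition of the constraint matrix, and no closed formula for the Jacobian.

**Keywords:** linear cone programming, second-order cone, primal Newton method, nondegeneracy, strict complementarity.

## INTRODUCTION

Second-order cone programming extends linear programming, and many of its numerical methods are obtained by applying Newton's method to the optimality conditions (see [1]). Zhadan [2] first eliminates the dual variables from these conditions, so that only the primal variables are iterated. He used similar eliminations for semidefinite programming in [3] and for an affine-scaling method in [4]. The main result of [2], Theorem 1, concerns problems with linearly independent equality constraints. It states that the primal Newton method converges locally and superlinearly if the primal and dual solutions are nondegenerate and strictly complementary.

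The difficulty is to show that the Jacobian is nonsingular at the solution. In [2], the Jacobian is expressed through an oblique projector, the variables and the constraint matrix are partitioned by type, and the boundary blocks are diagonalized. The components of a null vector are then eliminated group by group, using two rank criteria quoted from [1]. That argument is written out for the case in which the orthant part of the solution is zero.

The closest other result is the nonsingularity of the full primal-dual Jacobian under the same hypotheses. It is due to Alizadeh, Haeberly, and Overton [5] for semidefinite programs, to Alizadeh and Schmieta [6] for second-order cones (see also [1, Theorem 28]), and to Faybusovich [7] for Euclidean Jordan algebras. Zhadan's theorem can be deduced from it, but this only moves the work elsewhere: the proof in [1] again uses a common eigenbasis, a partition by type, and block elimination.

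The present proof uses none of these results. All the eliminations are replaced by one substitution, which expresses the primal and dual increments through a single vector. Their orthogonality then says that a positive-semidefinite quadratic form vanishes at this vector. The orthant needs no separate treatment, and nondegeneracy is required only at the solutions.

Several ingredients are known. Assertions 1 and 2 are standard properties of arrow matrices (see [1]), and Assertion 3 and identity (8) come from [2]; all are proved here. Playing the orthogonality of the increments against a monotonicity property is a familiar technique (see, e.g., [8, 9]). Recovering a monotone pair from its sum is an idea of Minty [10]. The contribution of this paper is the short argument that combines them.

Section 1 states the problem and two properties of arrow matrices. Section 2 derives the system in the primal variables, and Section 3 proves convergence. The null-space and the column space of a matrix $S$ are written $\mathcal N_S$ and $\mathcal R_S$, the identity matrix of order $s$ is $I_s$, and $[a;b]$ is the column with $a$ above $b$. Norms and inner products are Euclidean. We use the elementary fact that a symmetric positive-semidefinite matrix $S$ satisfies

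$$\langle Sw,w\rangle=0\quad\Longrightarrow\quad Sw=0. \tag{1}$$

## 1. THE CONE PROGRAMMING PROBLEM AND ITS OPTIMALITY CONDITIONS

The second-order cone in $\mathbb R^s$ and the arrow matrix of a vector $x=[x^0;\bar x]\in\mathbb R\times\mathbb R^{s-1}$ are

$$K_2^s=\{x:\ x^0\ge\|\bar x\|\},\qquad \operatorname{Arr}(x)=\begin{bmatrix}x^0&\bar x^\top\\ \bar x&x^0I_{s-1}\end{bmatrix}.$$

Let $\mathcal K=K_2^{n_1}\times\dots\times K_2^{n_r}\subset\mathbb R^n$. For $x=[x_1;\dots;x_r]$, let $W(x)$ be the block-diagonal matrix formed by $\operatorname{Arr}(x_1),\dots,\operatorname{Arr}(x_r)$. It is symmetric, depends linearly on $x$, and satisfies $W(x)y=W(y)x$.

We allow $s=1$, in which case $K_2^1=\mathbb R_+$ and $\operatorname{Arr}(x)=x^0$. A nonnegative orthant is a product of such factors, and on it $W(x)$ is the diagonal matrix with diagonal $x$. Thus the cone and the matrix $W$ of [2] are included.

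Given $c\in\mathbb R^n$, $b\in\mathbb R^m$, and an $m\times n$ matrix $\mathcal A$ with linearly independent rows, consider the mutually dual problems

$$\min\ \langle c,x\rangle,\qquad \mathcal Ax=b,\quad x\in\mathcal K, \tag{2}$$

$$\max\ \langle b,u\rangle,\qquad v=c-\mathcal A^\top u,\quad v\in\mathcal K. \tag{3}$$

The optimality conditions for $x_*$ and $[u_*,v_*]$ are

$$\langle x_*,v_*\rangle=0,\qquad \mathcal Ax_*=b,\qquad v_*=c-\mathcal A^\top u_*,\qquad x_*,v_*\in\mathcal K. \tag{4}$$

As in [2], solutions are understood to satisfy (4). The closing remark shows that this is automatic under the hypotheses of the theorem. The solutions are *strictly complementary* if, in addition, $x_*+v_*\in\operatorname{int}\mathcal K$.

The tangent space to $K_2^s$ is $\{0\}$ at the origin and $\mathbb R^s$ at an interior point. At a nonzero boundary point $x$, it is the hyperplane orthogonal to $[x^0;-\bar x]$. The tangent space $\mathcal T_{\mathcal K}(x)$ is the product of these spaces over the blocks of $x$.

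**Definition 1** (see [1, 2]). A feasible point $x$ of (2) is *nondegenerate* if $\mathcal T_{\mathcal K}(x)+\mathcal N_{\mathcal A}=\mathbb R^n$. A feasible point $[u,v]$ of (3) is *nondegenerate* if $\mathcal T_{\mathcal K}(v)+\mathcal R_{\mathcal A^\top}=\mathbb R^n$.

**Assertion 1.** *For $x\in\mathcal K$, the matrix $W(x)$ is positive semidefinite and its null-space is $\mathcal T_{\mathcal K}(x)^\perp$. In particular, $W(x)$ is nonsingular for $x\in\operatorname{int}\mathcal K$.*

**Proof.** It suffices to consider one block. The case $x=0$ is trivial. Otherwise $x^0>0$, and

$$x^0\langle \operatorname{Arr}(x)y,y\rangle=\|x^0\bar y+y^0\bar x\|^2+\big((x^0)^2-\|\bar x\|^2\big)(y^0)^2\ge0.$$

For interior $x$, this vanishes only at $y=0$. For boundary $x$, it vanishes exactly on the multiples of $[x^0;-\bar x]$. By (1), these zeros form the null-space. ∎

**Assertion 2.** *Let $x,v\in\mathcal K$ and $\langle x,v\rangle=0$. Then $W(x)v=0$, the matrices $W(x)$ and $W(v)$ commute, and their product is symmetric and positive semidefinite.*

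**Proof.** By the Cauchy–Schwarz inequality, every term $\langle x_i,v_i\rangle$ is nonnegative, so every term is zero. We may therefore consider one block. The vector $d=x^0\bar v+v^0\bar x$ satisfies

$$\|d\|^2\le 2(x^0v^0)^2+2x^0v^0\langle\bar x,\bar v\rangle=2x^0v^0\langle x,v\rangle=0.$$

Hence $\operatorname{Arr}(x)v=[\langle x,v\rangle;d]=0$, and

$$\operatorname{Arr}(x)\operatorname{Arr}(v)=\begin{bmatrix}\langle x,v\rangle&d^\top\\ d&x^0v^0I_{s-1}+\bar x\bar v^\top\end{bmatrix}=\begin{bmatrix}0&0\\ 0&x^0v^0I_{s-1}+\bar x\bar v^\top\end{bmatrix}.$$

The vectors $\bar x$ and $\bar v$ are collinear: this follows from $d=0$ if $x^0>0$, and $\bar x=0$ otherwise. So the product is symmetric, which means that its symmetric factors commute. It is positive semidefinite because $\|\bar x\|\,\|\bar v\|\le x^0v^0$. ∎

## 2. THE SYSTEM IN THE PRIMAL VARIABLES

Fix $\tau>0$ and put $\Gamma(x)=\mathcal AW(x)\mathcal A^\top$. Following [2, Eq. (14)], wherever $\Gamma(x)$ is nonsingular, define $u(x)$ as the solution of

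$$\Gamma(x)u=\mathcal AW(x)c+\tau(b-\mathcal Ax), \tag{5}$$

or, equivalently, of

$$\mathcal AW(x)(c-\mathcal A^\top u)=\tau(\mathcal Ax-b). \tag{6}$$

The system to be solved is $F(x)=0$, where

$$F(x)=W(x)v(x),\qquad v(x)=c-\mathcal A^\top u(x). \tag{7}$$

In this notation, (6) becomes the identity

$$\mathcal AF(x)=\tau(\mathcal Ax-b). \tag{8}$$

**Assertion 3.** *Let $x_*$ and $[u_*,v_*]$ satisfy* (4), *with $x_*$ nondegenerate. Then $u(x)$ and $F(x)$ are defined and infinitely differentiable near $x_*$. Moreover, $v(x_*)=v_*$ and $F(x_*)=0$.*

**Proof.** Let $\Gamma(x_*)p=0$ and $q=\mathcal A^\top p$. Then $\langle W(x_*)q,q\rangle=0$, so $q\perp\mathcal T_{\mathcal K}(x_*)$ by (1) and Assertion 1. Since also $q\perp\mathcal N_{\mathcal A}$, nondegeneracy gives $q=0$. The rows of $\mathcal A$ are independent, so $p=0$. Thus $\Gamma(x_*)$ is nonsingular, and the rational functions $u(x)$ and $F(x)$ are smooth near $x_*$.

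By Assertion 2, $W(x_*)v_*=0$. Hence both sides of (6) vanish at $x=x_*$, $u=u_*$. By uniqueness, $u(x_*)=u_*$, so $v(x_*)=v_*$ and $F(x_*)=0$. ∎

## 3. CONVERGENCE OF THE ITERATIVE PROCESS

Let $\Lambda(x)$ be the Jacobian matrix of $F(x)$. The primal Newton method [2, Eq. (19)] is

$$x^{(k+1)}=x^{(k)}-\Lambda^{-1}(x^{(k)})\,F(x^{(k)}). \tag{9}$$

**Theorem 1.** *Let the rows of $\mathcal A$ be linearly independent, and let $\tau>0$. Let $x_*$ and $[u_*,v_*]$ be nondegenerate, strictly complementary solutions of* (2) *and* (3). *Then, for every $x^{(0)}\in\mathbb R^n$ sufficiently close to $x_*$, process* (9) *is well defined and converges to $x_*$ superlinearly. More precisely, there is a constant $C>0$ such that*

$$\|x^{(k+1)}-x_*\|\le C\|x^{(k)}-x_*\|^2. \tag{10}$$

**Proof.** Put $X=W(x_*)$ and $V=W(v_*)$. By Assertion 2, $XV=VX$ is symmetric and positive semidefinite. By strict complementarity and Assertion 1, $X+V=W(x_*+v_*)$ is nonsingular.

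We first show that $\Lambda(x_*)$ is nonsingular. Let $\Lambda(x_*)y=0$, and put $z=\mathcal A^\top u_x(x_*)y$, where $u_x$ is the Jacobian matrix of $u(x)$. Using Assertion 3, differentiate (7) and (8) at $x_*$ in the direction $y$. Since $W(y)v_*=Vy$ and $\tau\ne0$, this gives

$$Vy=Xz,\qquad \mathcal Ay=0. \tag{11}$$

In particular, $y\perp\mathcal R_{\mathcal A^\top}$, and so $\langle y,z\rangle=0$.

Now set $w=(X+V)^{-1}(y+z)$. By commutativity and (11),

$$(X+V)Xw=X(y+z)=(X+V)y.$$

Therefore $y=Xw$ and $z=(X+V)w-y=Vw$. It follows that

$$0=\langle y,z\rangle=\langle VXw,w\rangle,$$

and (1) yields $Vy=VXw=0$. By Assertion 1, $y\perp\mathcal T_{\mathcal K}(v_*)$. Thus $y$ is orthogonal to $\mathcal T_{\mathcal K}(v_*)+\mathcal R_{\mathcal A^\top}$, which is all of $\mathbb R^n$ by dual nondegeneracy. Hence $y=0$, and $\Lambda(x_*)$ is nonsingular.

The rest is the classical estimate for Newton's method (cf. [11, Section 10.2]). Choose a closed ball centered at $x_*$ on which $\Lambda^{-1}$ and the second derivatives of $F$ exist and are bounded. Since $F(x_*)=0$, for $x^{(k)}$ in this ball we have

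$$x^{(k+1)}-x_*=\Lambda^{-1}(x^{(k)})\big[F(x_*)-F(x^{(k)})-\Lambda(x^{(k)})(x_*-x^{(k)})\big],$$

and Taylor's formula gives (10). Reduce the radius of the ball to at most $1/(2C)$. Each step from a point of the ball then at least halves the distance to $x_*$, so the iterates stay in the ball and converge to $x_*$. ∎

**Remark.** If $x_*$ and $[u_*,v_*]$ are optimal and $x_*$ is nondegenerate, the equality $\langle x_*,v_*\rangle=0$ in (4) need not be assumed. Let $e$ be the vector all of whose blocks are $[1;0]$, and write $e=t+h$ with $t\in\mathcal T_{\mathcal K}(x_*)$ and $\mathcal Ah=0$. Then $x_*+\varepsilon h\in\operatorname{int}\mathcal K$ for small $\varepsilon>0$. This is clear for the interior blocks of $x_*$, and for its zero blocks, where $h_i=e_i$. At a nonzero boundary block, the function $(x^0)^2-\|\bar x\|^2$ has derivative $2x^0>0$ in the direction $h_i$.

The conic duality theorem [12, Theorem 2.4.1] says that, if (2) is bounded below and has a feasible point in $\operatorname{int}\mathcal K$, then (2) and (3) have the same optimal value. Hence $\langle x_*,v_*\rangle=\langle c,x_*\rangle-\langle b,u_*\rangle=0$.
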